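# A Short Proof of the Normal-Approximation Converse for Faster-than-Nyquist Signaling in the Finite Time-Bandwidth Product Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of Kim's bounds on the maximum channel coding rate (MCCR) of faster-than-Nyquist (FTN) signaling at time-bandwidth product $\Omega$. The pulse, signaling rate, signal-to-noise ratio, and target error probability are fixed, and the converse results assume a unit-modulus input on every eigenchannel. We show that the normal approximation upper-bounds the MCCR for large $\Omega$, using Chebyshev's inequality and no central limit theorem. The argument leaves a gap that does not vanish, so the approximation is not achievable under this input constraint. We also show that the approximation matches the meta-converse bound to within $\mathcal O(1/\Omega)$ from both sides. Here two elementary inequalities for a characteristic function replace the higher-moment estimates and the Berry–Esseen theorem. The meta-converse bound and the random-coding union bound for Gaussian codebooks are derived in full.**

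***Index Terms*—Faster-than-Nyquist signaling, time-bandwidth product, maximum channel coding rate, normal approximation, meta-converse.**

## I. Introduction

Faster-than-Nyquist (FTN) signaling places pulses closer together than orthogonality permits, so that more symbols fit into a given duration and bandwidth. Its short-packet performance was studied at fixed blocklength in [1], with the methods of Polyanskiy, Poor, and Verdú [2]. Kim [3] fixed the time-bandwidth product (TBP) $\Omega$ instead. The central result of [3] is a normal approximation (NA), $R_{\rm NA}$, for the maximum channel coding rate (MCCR) under a constant power constraint [3, Prop. 1]. It is derived from a meta-converse (MC) bound [3, Thm. 2] and accompanied by a random-coding union (RCU) bound [3, Thm. 4].

The proof in [3] starts from the general meta-converse and relaxes it to a Verdú–Han bound [4]. It then estimates moments of the information density up to order four and applies the Berry–Esseen theorem. The outcome is that the MCCR is at most $R_{\rm NA}+\mathcal O(1/\Omega)$. The closest alternative is the steepest-descent analysis of Erseghe [5]. That work, like [6] and [7], expands the rate of a fixed collection of Gaussian channels that are each used many times. FTN produces a growing collection of channels, each used once and some possibly very weak.

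We simplify the proof through two observations.

1. Under the constant power constraint, the output magnitudes have the same distribution for every codeword. With high probability the output therefore lies in one fixed set, whose mass under the Gaussian reference distribution is exponentially small. This leaves enough room to prove the converse, in a stronger form, from a variance alone.
2. The characteristic function of the information density has modulus at most $(1+\omega^2)^{-v/2}$ at every frequency $\omega$, where $v$ is the variance. The MC bound can thus be expanded by direct Fourier inversion, with no smoothing, truncation, or change of contour.

One point of interpretation should be stated at the outset. We prove both the converse established in [3, App. B] and the expansion of the MC bound asserted in [3, Remark 4]. Proposition 1 of [3] could also be read as saying that constant-power codes *achieve* $R_{\rm NA}-\mathcal O(1/\Omega)$. That statement is not proved in [3], and our first observation shows that it is false.

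Section II sets up the channel. Section III states the bounds and proves the converse. Section IV compares the argument with earlier work, and Section V concludes. The appendices contain the remaining proofs.

## II. Discrete-Time FTN Channel Model

### A. System model and assumptions

We use the model of [3]. A real unit-energy pulse $p(t)$ of width $T_p$ is sent every $\tau T$ seconds, where $T$ is the Nyquist symbol time and $0<\tau<1$. A packet of duration $T_x$ and bandwidth $W$ has TBP $\Omega=2WT_x$ and holds

$$N=\left\lfloor \frac{T_x-T_p}{\tau T}+1\right\rfloor \tag{1}$$

symbols. The pulse, $T$, $\tau$, $W$, and the signal-to-noise ratio $\rho>0$ stay fixed as $\Omega\to\infty$.

The only consequence of (1) that we use is $N=\Theta(\Omega)$. This also holds in the band-limited model of [3], where $N$ is the largest number of pulses that leave at most a fraction $\epsilon_T\in(0,1)$ of their energy outside the packet. Indeed, (1) is feasible there if $T_p$ is the length of an interval holding pulse energy $1-\epsilon_T$. Conversely, summing the energies inside the packet gives $N(1-\epsilon_T)\le T_x/(\tau T)+1$.

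### B. Parallel Gaussian channel formulation

Let $\mathbf H=\mathbf U\,{\rm diag}(\lambda_n)\,\mathbf U^T$, with $\mathbf U$ orthogonal, be the Gram matrix of the linearly independent pulses $p_k(t)=p(t-k\tau T)$, $0\le k<N$. Matched filtering, rotation by $\mathbf U^T$, and scaling give the channel to which all the results refer:

$$\boxed{y_n=x_n+z_n,\qquad z_n\sim\mathcal{CN}(0,\sigma_n^2),\qquad \sigma_n^2=\left(\rho\tfrac{\Omega}{N}\lambda_n\right)^{-1}.}\tag{2}$$

The noise samples are independent. We drop the tildes used in [3], and sums over $n$ run from $0$ to $N-1$.

A code consists of $M$ equally likely codewords $\mathbf x_m\in\mathbb C^N$ and disjoint decoding regions $A_m$. Its rate is $R=\Omega^{-1}\log_2M$ bps/Hz. It has *constant power* if $|x_n|=1$ in every coordinate of every codeword. We write $R^*(\Omega,P_e)$ for the MCCR, the largest rate of a constant-power code with average block error rate (BLER) at most $P_e$.

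We need one fact about the eigenvalues.

**Lemma 1.** *Let $\alpha>0$ be the $L^2$ norm of $p$ on some interval of length $\tau T$. Then at least $\alpha^2N/8$ indices satisfy $\alpha/4\le\sqrt{\lambda_n}\le4/\alpha$.*

*Proof:* Restrict $p/\alpha$ to that interval, and let $e_k$ be its shift by $k\tau T$. The $e_k$ are orthonormal and $\langle p_k,e_k\rangle=\alpha$. Orthogonality of $\mathbf U$ and the Cauchy–Schwarz inequality give

$$\alpha N=\sum_n\Big\langle\sum_k\mathbf U_{kn}p_k,\ \sum_k\mathbf U_{kn}e_k\Big\rangle\le\sum_n\sqrt{\lambda_n}.$$

In the last sum, the terms below $\alpha/4$ contribute at most $\alpha N/4$. So do the terms above $4/\alpha$, because $\sum_n\lambda_n={\rm tr}\,\mathbf H=N$. The remaining terms total at least $\alpha N/2$, and each is at most $4/\alpha$. ∎

Since $N=\Theta(\Omega)$, it follows that $\Theta(\Omega)$ of the $\sigma_n$ lie in a fixed compact subinterval of $(0,\infty)$.

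### C. Information density

Define

$$a_n\triangleq\frac1{1+\sigma_n^2},\qquad v_n\triangleq a_n(2-a_n),\qquad v\triangleq\sum_nv_n,\qquad C\triangleq\sum_n\ln(1+\sigma_n^{-2}).$$

Each $v_n$ lies in $(0,1)$, so Lemma 1 gives $v=\Theta(\Omega)$.

Let $p_{\mathbf x}$ be the output density for a constant-power input $\mathbf x$. Let $q=\prod_nq_n$, where $q_n$ is the $\mathcal{CN}(0,1+\sigma_n^2)$ density. The same symbols denote the corresponding measures. Completing the square and using $|x_n|=1$, we get

$$\frac{p_{\mathbf x}(\mathbf y)}{q(\mathbf y)}=e^{C-S_{\mathbf x}(\mathbf y)},\qquad S_{\mathbf x}(\mathbf y)\triangleq\sum_n\frac{|y_n-(1+\sigma_n^2)x_n|^2}{\sigma_n^2(1+\sigma_n^2)}-N.\tag{3}$$

Write $\mathcal X^2(1,\nu)$ for the law of $|Z+\sqrt\nu|^2$ with $Z\sim\mathcal{CN}(0,1)$. It has mean $1+\nu$ and variance $1+2\nu$. Take independent variables $V_n\sim\mathcal X^2(1,\sigma_n^2)$ and $U_n\sim\mathcal X^2(1,1+\sigma_n^2)$. By circular symmetry,

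$$S_{\mathbf x}\overset d=\sum_na_nV_n-N\ \text{ under }p_{\mathbf x},\qquad S_{\mathbf x}\overset d=\sum_n\frac{U_n}{\sigma_n^2}-N\ \text{ under }q.\tag{4}$$

Neither law depends on $\mathbf x$. The first has mean zero and variance $\sum_na_n^2(1+2\sigma_n^2)=v$.

## III. Bounds on the MCCR of FTN

### A. Normal approximation

The capacity and dispersion terms of [3] are

$$C_{\rm NA}=\frac1\Omega\sum_n\log_2(1+\sigma_n^{-2})=\frac{C}{\Omega\ln2},\qquad V_{\rm NA}=\frac1\Omega\sum_n\left(1-\frac1{(1+\sigma_n^{-2})^2}\right)=\frac v\Omega.$$

**Theorem 1 (NA for FTN).** *Under the assumptions of Section II, fix $P_e\in(0,1)$ and set*

$$\boxed{R_{\rm NA}=C_{\rm NA}-\sqrt{\frac{V_{\rm NA}}\Omega}\log_2(e)\,Q^{-1}(P_e)+\frac{\log_2\Omega}{2\Omega},}\tag{5}$$

*where $Q$ is the standard Gaussian tail function.*

*(a) There is a $\delta>0$, independent of $\Omega$ and $P_e$, such that $R^*(\Omega,P_e)\le R_{\rm NA}-\delta$ for all sufficiently large $\Omega$.*

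*(b) The MC bound $R_{\rm MC}$ of Theorem 2 below satisfies $|R_{\rm MC}-R_{\rm NA}|=\mathcal O(1/\Omega)$.*

*(c) Whenever $\Omega V_{\rm NA}\ge6$, every constant-power code with rate $R$ and average BLER at most $P_e$ satisfies*

$$P_e\ge Q\!\left(\frac{C_{\rm NA}-R+\frac{\log_2\Omega}{2\Omega}}{\sqrt{V_{\rm NA}/\Omega}\,\log_2(e)}\right)-\frac1{\sqrt\Omega}\left(1+\frac1{3\sqrt{V_{\rm NA}}}\right).\tag{6}$$

Part (a) already implies the inequality $R^*\le R_{\rm NA}+\mathcal O(1/\Omega)$ of [3, App. B], and we prove it here. Parts (b) and (c) are proved in Appendix B without using (a).

*Proof of (a):* Let $r=\prod_nr_n$ be the output density when the $x_n$ are independent and uniform on the unit circle, and put $B=\{\mathbf y:r(\mathbf y)\ge q(\mathbf y)\}$. Membership in $B$ depends only on the magnitudes $|y_n|$, whose joint law is the same under $r$ and under every $p_{\mathbf x}$. Hence

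$$p_{\mathbf x}(B^c)+q(B)=\int\min(r,q)\le\prod_n\int\sqrt{r_nq_n}.$$

The $n$-th factor is a continuous function of $\sigma_n$, by dominated convergence. It is strictly below one by the Cauchy–Schwarz inequality, because the two continuous densities differ at the origin:

$$r_n(0)/q_n(0)=(1+\sigma_n^{-2})\,e^{-\sigma_n^{-2}}<1.$$

By Lemma 1, $\Theta(\Omega)$ of the factors are bounded away from one. The product is therefore at most $e^{-3\delta\Omega}$ for some fixed $\delta>0$ and all large $\Omega$.

Chebyshev's inequality gives $p_{\mathbf x}[S_{\mathbf x}<-\delta\Omega]\le v/(\delta\Omega)^2$. Outside this event, (3) gives $p_{\mathbf x}\le e^{C+\delta\Omega}q$. Thus

$$p_{\mathbf x_m}(A_m)\le e^{-3\delta\Omega}+\frac v{(\delta\Omega)^2}+e^{C+\delta\Omega}\,q(A_m\cap B).$$

Average over $m$. The regions are disjoint and $q(B)\le e^{-3\delta\Omega}$, so

$$1-P_e\le e^{-3\delta\Omega}+\frac v{(\delta\Omega)^2}+\frac{e^{C-2\delta\Omega}}M.$$

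If $M\ge e^{C-\delta\Omega}$, the right side is $\mathcal O(1/\Omega)$, which is impossible for large $\Omega$. Hence $R^*\le C_{\rm NA}-\delta\log_2e$ for large $\Omega$. Since $R_{\rm NA}-C_{\rm NA}\to0$ and $\log_2e>1$, part (a) follows. ∎

**Remark 1.** Part (a) shows that constant-power codes do not approach $C_{\rm NA}$, contrary to the assertion in [3, footnote 4]. The constraint fixes each magnitude separately, so only the phases carry information. The quantity that $R_{\rm NA}$ approximates to order $1/\Omega$ is the MC bound.

**Remark 2.** Part (c) is the BLER form of the NA in [3, Prop. 1], stated as a converse with an explicit error term.

### B. Converse upper bound

**Theorem 2 (MC for FTN [3, Thm. 2]).** *Let $P_e\in(0,1)$, and let $U_n$ and $V_n$ be as in (4). Under the constant power constraint,*

$$\boxed{R^*(\Omega,P_e)\le R_{\rm MC}\triangleq-\frac1\Omega\log_2P\left[\frac1N\sum_n\frac{U_n}{\sigma_n^2}<\lambda\right],}\tag{7}$$

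*where $\lambda$ is the unique solution of*

$$P\left[\frac1N\sum_n\frac{V_n}{1+\sigma_n^2}>\lambda\right]=P_e.\tag{8}$$

*Proof:* See Appendix A. ∎

### C. Achievability lower bound

As in [3], achievability is stated under the weaker constraint $\mathbb E|x_n|^2=1$, where the expectation includes the random choice of codebook. It therefore does not conflict with Theorem 1(a).

**Theorem 3 (RCU for FTN [3, Thm. 4]).** *Let $M=2^{\Omega R}$ be an integer, and draw $M$ codewords independently from $\mathcal{CN}(\mathbf 0,\mathbf I)$. The maximum-likelihood BLER on channel (2), averaged over the codebook, satisfies*

$$\boxed{P_e\le\mathbb E\left[\min\left\{1,\ (2^{\Omega R}-1)\,P\Big[\sum_n\frac{V_n(y_n)}{\sigma_n^2}\le\mu(\mathbf x,\mathbf y)\ \Big|\ \mathbf x,\mathbf y\Big]\right\}\right].}\tag{9}$$

*Here $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, $\mathbf y$ is the resulting output, and $\mu(\mathbf x,\mathbf y)=\sum_n|x_n-y_n|^2/\sigma_n^2$. Given $(\mathbf x,\mathbf y)$, the variables $V_n(y_n)\sim\mathcal X^2(1,|y_n|^2)$ are independent.*

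*Proof:* See Appendix C. ∎

## IV. Comparison with Earlier Proofs

The simplification lies in Theorem 1. Appendices A and C are the usual Neyman–Pearson and union-bound arguments of [2], written out for this channel so that no coding theorem has to be quoted. The representation (3)–(4) is that of [5, Thm. 4] and [3]. Table I lists what each proof of the NA requires.

**TABLE I: Ingredients of the proofs**

| | Proof in [3] | Theorem 1(a) | Theorem 1(b) |
|---|---|---|---|
| Coding results quoted | Meta-converse and its Verdú–Han relaxation | None | None |
| Information density | Moments up to order four | Mean and variance | Characteristic function |
| Probabilistic tool | Berry–Esseen theorem | Chebyshev's inequality | Fourier inversion |
| Eigenvalues | Limiting distribution | Lemma 1 | Lemma 1 |
| Conclusion for large $\Omega$ | $R^*\le R_{\rm NA}+\mathcal O(1/\Omega)$ | $R^*\le R_{\rm NA}-\delta$ | $R^*\le R_{\rm MC}=R_{\rm NA}+\mathcal O(1/\Omega)$ |

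Both arguments draw on classical ideas. Wyner [8] found the capacity of phase-only signaling at a single noise level, which is the phenomenon behind part (a). Proving a strong converse with a typical output set and Chebyshev's inequality goes back to Wolfowitz [9]. The estimate $\int\min(r,q)\le\int\sqrt{rq}$ is the Bhattacharyya bound.

For part (b), Imhof [10] used Fourier inversion for Gaussian quadratic forms, and Zhang [11] bounded the error of the normal approximation to densities of chi-square mixtures. Erseghe [5] applied transform methods to the MC bound of parallel channels. Extracting the logarithmic term by a change of measure is standard [2]. What makes the present calculation short is the global bound (13), which depends on the noise levels only through $v$.

## V. Conclusion

For constant-power FTN codes with fixed system parameters, the normal-approximation converse follows from a variance estimate and the fact that the output magnitudes carry no information. The same argument shows that these codes stay a fixed distance below $R_{\rm NA}$ at large TBP. The three-term formula is nevertheless the correct expansion of the MC bound, and direct Fourier inversion suffices to prove it.

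## Appendix A: Proof of Theorem 2

Let $F(t)=p_{\mathbf x}[S_{\mathbf x}\le t]$ and $G(t)=q[S_{\mathbf x}\le t]$. By (4), these functions do not depend on $\mathbf x$, and they are continuous and strictly increasing on $[-N,\infty)$. In particular, (8) has a unique solution.

By (3), the function $p_{\mathbf x}-e^{C-t}q$ is nonnegative exactly on $\{S_{\mathbf x}\le t\}$. Its integral over any set is therefore at most $F(t)-e^{C-t}G(t)$. Apply this to each pair $(\mathbf x_m,A_m)$, average, and use $\sum_mq(A_m)\le1$ to get

$$1-P_e-\frac{e^{C-t}}M\le F(t)-e^{C-t}G(t)\qquad\text{for all real }t.\tag{10}$$

At $t=N(\lambda-1)$ we have $F(t)=1-P_e$, so $M\le1/G(t)$. This is (7). ∎

## Appendix B: Expansion of the MC Bound and Proof of Theorem 1(b), (c)

We use the classical inversion formulas (see [12] for the second). A random variable with finite mean and integrable characteristic function $\phi$ has density and distribution function

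$$\frac1\pi\int_0^\infty{\rm Re}\big(e^{-j\omega t}\phi(\omega)\big)\,d\omega\qquad\text{and}\qquad\frac12-\frac1\pi\int_0^\infty{\rm Im}\big(e^{-j\omega t}\phi(\omega)\big)\frac{d\omega}\omega.\tag{11}$$

**Lemma 2.** *Let $f$ be the density of $F$, and let $g$ be the $\mathcal N(0,v)$ density. If $v\ge6$, then for all real $t$,*

$$\big|1-F(t)-Q(t/\sqrt v)\big|\le\frac1{3\sqrt v},\qquad|f(t)-g(t)|\le\frac1v.$$

*Proof:* A Gaussian integral shows that $\mathcal X^2(1,\nu)$ has characteristic function $(1-j\omega)^{-1}\exp\big(j\omega\nu/(1-j\omega)\big)$. Since $a_n\sigma_n^2=1-a_n$, the characteristic function of $a_nV_n-1$ is $e^{\psi_n}$, where

$$\psi_n(\omega)=-\ln(1-ja_n\omega)-ja_n\omega-\frac{a_n(1-a_n)\omega^2}{1-ja_n\omega}.\tag{12}$$

By (4), the characteristic function of $F$ is $\phi=\exp\sum_n\psi_n$.

We first bound its modulus. From $e^s\ge1+s$ and Bernoulli's inequality with $0<v_n<1$,

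$$|e^{\psi_n}|^{-2}=(1+a_n^2\omega^2)\exp\left(\frac{2a_n(1-a_n)\omega^2}{1+a_n^2\omega^2}\right)\ge1+v_n\omega^2\ge(1+\omega^2)^{v_n}.$$

Multiplying over $n$ gives

$$\boxed{|\phi(\omega)|\le(1+\omega^2)^{-v/2}.}\tag{13}$$

The Gaussian characteristic function $e^{-v\omega^2/2}$ obeys the same bound.

We next compare exponents. Since $v_n/2=a_n^2/2+a_n(1-a_n)$, equation (12) can be written as

$$\psi_n(\omega)+\frac{v_n\omega^2}2=-j\int_0^{a_n\omega}\frac{s^2\,ds}{1-js}-\frac{ja_n^2(1-a_n)\omega^3}{1-ja_n\omega}.$$

Both denominators have modulus at least one. For $\omega\ge0$, the right side thus has modulus at most $a_n^2(3-2a_n)\omega^3/3$. This is at most $v_n\omega^3/3$, because $v_n-a_n^2(3-2a_n)=2a_n(1-a_n)^2$. Sum over $n$ and use $|e^\xi-e^\zeta|\le|\xi-\zeta|\max(|e^\xi|,|e^\zeta|)$ to obtain

$$\big|\phi(\omega)-e^{-v\omega^2/2}\big|\le\frac v3\,\omega^3(1+\omega^2)^{-v/2}.$$

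By (11), the two errors in the lemma are bounded, with $k=2$ and $k=3$ respectively, by

$$\frac v{3\pi}\int_0^\infty\frac{\omega^k\,d\omega}{(1+\omega^2)^{v/2}}\le\frac v{3\pi}\left(\frac6v\right)^{\frac{k+1}2}\int_0^\infty\frac{s^k\,ds}{(1+s^2)^3}.$$

Here we substituted $\omega=s\sqrt{6/v}$ and used $(1+6s^2/v)^{v/6}\ge1+s^2$. The last integral equals $\pi/16$ for $k=2$ and $1/4$ for $k=3$. The resulting bounds are $\sqrt6/(8\sqrt v)<1/(3\sqrt v)$ and $3/(\pi v)<1/v$. ∎

*Proof of Theorem 1(b):* Let $t$ satisfy $F(t)=1-P_e$, so that $\Omega R_{\rm MC}\ln2=-\ln G(t)$. Since $Q^{-1}$ is Lipschitz near $P_e$, Lemma 2 gives

$$t=\sqrt v\,Q^{-1}(P_e)+\mathcal O(1)\qquad\text{as }v\to\infty.$$

In particular, $g(t)=\Theta(v^{-1/2})$. By (3), $q=e^{S_{\mathbf x}-C}p_{\mathbf x}$, and hence

$$G(t)=e^{t-C}\int_0^\infty e^{-s}f(t-s)\,ds.$$

Lemma 2 and the bound $|g'|\le1/v$ give $|f(t-s)-g(t)|\le(1+s)/v$. The integral is therefore within $2/v$ of $g(t)$, so it is also $\Theta(v^{-1/2})$. Taking logarithms,

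$$-\ln G(t)=C-\sqrt v\,Q^{-1}(P_e)+\tfrac12\ln v+\mathcal O(1).$$

Finally, $v=\Theta(\Omega)$ gives $\ln v=\ln\Omega+\mathcal O(1)$. Dividing by $\Omega\ln2$ proves (b). ∎

*Proof of Theorem 1(c):* In (10), take $t=C-\ln M+\frac12\ln\Omega$ and drop the term containing $G$. This gives $P_e\ge1-F(t)-\Omega^{-1/2}$. The first bound of Lemma 2 turns this into (6). ∎

## Appendix C: Proof of Theorem 3

Maximum-likelihood decoding minimizes $\mu(\cdot,\mathbf y)$ over the codebook. Condition on the transmitted word $\mathbf x$ and the output $\mathbf y$. An error requires one of the other $M-1$ codewords $\mathbf w$ to satisfy $\mu(\mathbf w,\mathbf y)\le\mu(\mathbf x,\mathbf y)$. Each such $\mathbf w$ is still distributed as $\mathcal{CN}(\mathbf 0,\mathbf I)$, so the variables $|w_n-y_n|^2$ are independent with laws $\mathcal X^2(1,|y_n|^2)$. Apply the union bound, cap it at one, and average over $(\mathbf x,\mathbf y)$ to obtain (9). ∎
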